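# Tight Approximation Thresholds for the Design of I.I.D. Gaussian Physical Watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much control performance must be given up for a physical watermark to detect replay attacks with prescribed false-alarm and miss exponents, and whether the cheapest such watermark can be computed. The plant is known, stable, linear and Gaussian, and the watermark is i.i.d. Gaussian. We give a design whose control loss is within a factor $2+\epsilon$ of the minimum. It runs in time polynomial in the size and conditioning of the plant. For every fixed pair of positive exponents, every factor below $2$ is NP-hard. We also determine the best polynomial-time ratio, assuming $\mathrm P\ne\mathrm{NP}$, for maximizing the Rényi divergence of each order $t\in(0,1)$. It equals $1$ exactly when $t\le(\sqrt5-1)/2$. At $t=1$ the method reduces to the usual trace relaxation of the single-sample Kullback–Leibler divergence, whose factor $2$ we show to be optimal under the Exponential Time Hypothesis.

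## I. Introduction

A physical watermark is a secret random input whose response the operator looks for in the sensor data. Replayed data do not contain that response, so the attack is exposed. The watermark also disturbs the plant, and its covariance must balance detection against control.

Liu, Yan, Mo and Johansson [1] strike this balance through two substitutions. They replace the error rates of the Neyman–Pearson detector by a Kullback–Leibler (KL) divergence, and then replace the divergence by a trace. The result is an eigenvalue problem with a rank-one solution, which they learn on-line. We ask what can be computed if neither substitution is made.

### A. Previous Work

Physical watermarks were introduced in [2]. The KL criterion and the trace relaxation, which loses at most a factor $2$ in that criterion, appear in [3]. The journal version [4] of [1] keeps the relaxation and describes direct maximization as computationally difficult. Naha *et al.* [5], [6] maximize KL divergences for sequential detectors by nonlinear programming. We know of no inapproximability theorem for these problems, and of no approximation guarantee for a design that must meet both error exponents.

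Several of our tools are borrowed. The description of the error exponents is a standard calculation in the manner of Hoeffding [7]. Concave envelopes are the usual relaxation of sigmoidal objectives [8]. The encoding of Smooth Label Cover as a linear subspace, and its decoding, are due to Guruswami *et al.* [9] and Briët, Regev and Saket [10]. Biased product measures in such reductions are familiar from [11]. Our result for $t=1$ is a reduction from a theorem of Harrow and Montanaro [12].

The reductions in [9], [10] do not apply directly, because our objective can reward a vector that concentrates on a small part of the instance. The main new ingredient is a test with many widely separated biases, which removes this reward (Lemma 4).

### B. Outline

The main contributions, all for the model of Section II, are as follows.

1. For fixed positive exponents, the least control loss can be approximated within $2+\epsilon$. Every factor below $2$ is NP-hard, even with a bounded number of sensors (Theorems 2 and 3).
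2. For Rényi order $t<1$ the approximation threshold is an explicit number $\rho(t)$. It equals $1$ up to the reciprocal of the golden ratio and tends to $2$ as $t\to1$ (Theorem 5).
3. Under a cap on the signal-to-noise ratio, an explicit critical ratio of the two exponents separates the cases with an approximation scheme from the hard ones (Theorem 6).
4. Under the Exponential Time Hypothesis, no polynomial-time algorithm improves the worst-case factor of the trace relaxation for the KL criterion of [1] (Theorem 7).

Section II states the problem, and Section III computes the exponents. Section IV contains the main results. Section V gives an example, and Section VI concludes. The central reduction is proved in the appendix.

### Notations

For a Hermitian matrix $M$, $\operatorname{tr}f(M)$ is the sum of $f$ over its eigenvalues, and $n_\eta(M)$ is the number of eigenvalues that are at least $\eta$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The standard basis vectors are $\mathbf e_i$. Integrals and measures of frequency sets refer to $d\omega/2\pi$ on $[-\pi,\pi]$. We put $t_\star=(\sqrt5-1)/2$.

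## II. Problem Formulation

Consider, in steady state, the system
$$x_{k+1}=Ax_k+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $A$ is strictly stable. The sequences $w_k,v_k,\phi_k$ are mutually independent, i.i.d. and zero mean Gaussian, with covariances $Q>0$, $R>0$ and $U\ge0$. Let $H_\tau=CA^\tau B$.

The watermark $\phi_k$ raises the LQG cost by the *loss* $\operatorname{tr}(U\mathcal X)$, where $\mathcal X>0$ [1]. For output and input weights $X_{yy},X_{\phi\phi}$ and no cross term,
$$\mathcal X=X_{\phi\phi}+\sum_{\tau\ge0}H_\tau^TX_{yy}H_\tau .$$

Stack $N$ consecutive outputs as $y=\gamma+\vartheta$. Here $\gamma$ is the response to the watermark, which the operator knows, and $\vartheta$ is the response to the noise. Denote their covariances by $\mathscr U_N$ and $\mathscr W_N$. As in [1], replayed data are modeled as independent of the current watermark response. Given $\gamma$, the hypotheses are
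$$\mathcal H_0:\ y\sim\mathcal N(\gamma,\mathscr W_N),\qquad \mathcal H_1:\ y\sim\mathcal N(0,\mathscr W_N+\mathscr U_N).$$
The detector of [1] has $N=1$, and longer windows are suggested there in Remark 3.

Let $\alpha_N$ and $\beta_N$ be the false-alarm and miss probabilities, averaged over the watermark. For $a,b>0$, we say that $U$ *meets* $(a,b)$ if some sequence of detectors has
$$\alpha_N\le e^{-Na+o(N)},\qquad \beta_N\le e^{-Nb+o(N)}.$$
The design problem is
$$\Delta(a,b)=\inf\{\operatorname{tr}(U\mathcal X):\ U\ge0\text{ meets }(a,b)\}.\tag{1}$$

**Assumption 1.** An instance consists of rational matrices and an integer $\Gamma\ge2$ written in unary, with $\|A^k\|\le\Gamma(1-1/\Gamma)^k$ for all $k$. The norms of $B,C,Q,R^{\pm1},\mathcal X^{\pm1}$ are at most $\Gamma$. The optimal value, and the loss budget if there is one, lie in $[1/\Gamma,\Gamma]$.

Thus our algorithms are polynomial in size and conditioning, and our hardness results do not rely on ill-conditioned plants. Parameters called fixed are rational constants. An algorithm *approximates within* $c$ if it returns a feasible $U$ whose value is within a factor $c$ of the optimum.

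## III. Performance of the Watermarking Scheme

Let $G(\omega)=\sum_\tau H_\tau e^{-\mathrm i\tau\omega}$, and let $\Phi(\omega)\ge R$ be the spectral density of the output noise. The signal-to-noise matrix is
$$M_U(\omega)=\Phi^{-1/2}GUG^*\Phi^{-1/2}.$$
Define
$$h_t(s)=\tfrac12\log\big(1+(1-t^2)s\big)-\tfrac{1-t}2\log(1+s),\qquad \Psi_t(U)=\int\operatorname{tr}h_t(M_U).$$

**Theorem 1.** *The covariance $U$ meets $(a,b)$ if and only if*
$$\Psi_t(U)\ge(1-t)a+tb\quad\text{for some }t\in(0,1).\tag{2}$$
*In that case the Neyman–Pearson detector attains both exponents.*

*Proof.* Let $P_0,P_1$ be the two joint laws of $(\gamma,y)$, and let $\Lambda=\log(dP_1/dP_0)$. Diagonalizing $\mathscr W_N$ and $\mathscr U_N$ simultaneously gives independent scalar problems with noise variance $1$ and $\gamma\sim\mathcal N(0,s)$. In each of them,
$$\mathbb E_0[e^{t\Lambda}\mid\gamma]=\frac{(1+s)^{(1-t)/2}}{\sqrt{1+(1-t)s}}\exp\Big(-\frac{t(1-t)\gamma^2}{2(1+(1-t)s)}\Big),$$
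whose mean is $e^{-h_t(s)}$. Hence
$$-2\log\mathbb E_0e^{t\Lambda}=\log\det(\mathscr W_N+(1-t^2)\mathscr U_N)-(1-t)\log\det(\mathscr W_N+\mathscr U_N)-t\log\det\mathscr W_N .$$
Since $\mathscr U_N\le\sup_\omega\|M_U(\omega)\|\,\mathscr W_N$, this holds on a neighborhood of $[0,1]$ that does not depend on $N$.

Szegő's theorem [14] states that $N^{-1}\log\det T_N\to\int\log\det\Sigma$ for block Toeplitz matrices $T_N$ with a continuous positive definite symbol $\Sigma$. Therefore $N^{-1}\log\mathbb E_0e^{t\Lambda}\to-\Psi_t$ on such a neighborhood.

If (2) holds, raise the alarm when $\Lambda\ge N(a-b)$. Then
$$\alpha_N\le e^{-tN(a-b)}\mathbb E_0e^{t\Lambda},\qquad \beta_N\le e^{(1-t)N(a-b)}\mathbb E_0e^{t\Lambda},$$
which gives both exponents.

If (2) fails, then $\Theta(t)=\Psi_t-(1-t)a-tb$ is negative on $[0,1]$, because $\Psi_0=\Psi_1=0$. Let $t$ maximize $\Theta$ there. Under the law proportional to $e^{t\Lambda}dP_0$, the Chernoff bound gives $\Lambda/N\to-\partial_t\Psi_t$ in probability. Changing to this law, we obtain for every detector
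$$e^{Na}\alpha_N+e^{Nb}\beta_N\ge\mathbb E_0\min(e^{Na},e^{Nb+\Lambda})\ge e^{N[-\Theta(t)+\min\{t\Theta'(t),\,-(1-t)\Theta'(t)\}]-o(N)} .$$
The minimum in the exponent is zero at a maximizer, including one at an endpoint. So the left side grows exponentially, and $U$ does not meet $(a,b)$. ∎

For $t\in[0,1]$ write $h_t=\frac{t(1-t)}2f_t$, where $f_t(0)=0$ and
$$f_t'(s)=\frac{1+(1+t)s}{(1+s)(1+(1-t^2)s)} .$$
We will use the elementary bounds
$$\frac1{1+s}\le f_t'(s)\le\min(2,1+s),\tag{3}$$
$$\tfrac t2\log(1+s)+\tfrac12\log(1-t^2)\le h_t(s)\le\tfrac t2\log(1+s).\tag{4}$$
Define
$$\rho(t)=\sup_{s>0}f_t(s)/s .$$

**Lemma 1.** *The function $f_t$ is concave if and only if $t\le t_\star$, and then $\rho(t)=1$. For $t>t_\star$ we have $1<\rho(t)\le2$, and $\rho(t)\to\rho(1)=2$ as $t\to1$. For every $t\in[0,1]$ there is an explicit concave function $\hat f_t$ with*
$$f_t(s)\le\hat f_t(s)\le\min\{\rho(t)f_t(s),\ f_t(\rho(t)s)\}.\tag{5}$$

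*Proof.* Differentiation shows that $f_t''(s)$ has the sign of
$$t^2+t-1-(1-t^2)\big(2s+(1+t)s^2\big).$$
This is nonpositive for all $s\ge0$ exactly when $t\le t_\star$. In that case take $\hat f_t=f_t$. For $t=1$ we have $f_1(s)=2s-\log(1+s)\ge s$, and we take $\hat f_1(s)=2s$.

For $t_\star<t<1$, the function $f_t$ is first convex and then concave, with $f_t'(0)=1$ and $f_t(s)/s\to0$ as $s\to\infty$. Hence $f_t(s)/s$ increases from $1$ to $\rho=\rho(t)$ on an interval $(0,s_t]$ and decreases afterwards. The point $s_t$ lies in the concave part, and $f_t'(s_t)=\rho$.

Put $\hat f_t(s)=\rho s$ for $s\le s_t$ and $\hat f_t(s)=f_t(s)$ for $s\ge s_t$. This function is concave, and $f_t\le\hat f_t\le\rho f_t$. It remains to check $f_t(\rho s)\ge\rho s$ for $s\le s_t$. If $\rho s\le s_t$, this follows from $f_t(u)\ge u$ on $[0,s_t]$. Otherwise $f_t(\rho s)\ge f_t(s_t)=\rho s_t\ge\rho s$.

Finally, $\rho\le2$ by (3), and $f_t\to f_1$ pointwise gives the limit. ∎

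## IV. Main Results

### A. Watermark Design Within a Factor of Two

For $t\in(0,1)$, consider the program
$$\min_{U\ge0}\ \operatorname{tr}(U\mathcal X)\quad\text{subject to}\quad\frac{t(1-t)}2\int\operatorname{tr}\hat f_t(M_U)\ge(1-t)a+tb .\tag{6}$$
It is convex, since $M_U$ is linear in $U$ and the trace of a concave function is concave. The design is to solve (6) on a grid of values of $t$, keep the cheapest solution, and double it.

**Theorem 2.** *For fixed $a,b,\epsilon>0$, problem (1) can be approximated within $2+\epsilon$ in polynomial time under Assumption 1.*

*Proof.* By Theorem 1 and (5), an optimal $U_0$ for (1) is feasible in (6) for some $t$. Conversely, if $U$ is feasible in (6), then $2U$ satisfies (2), because $f_t(2s)\ge\hat f_t(s)$. This gives the factor $2$ in exact arithmetic.

For the running time, restrict to covariances of loss at most $4\Gamma$. Then $\|M_U\|\le S$ for a polynomially bounded $S$. By (3), for $0<\epsilon'\le1$ and $s\le S$,
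$$h_t((1+\epsilon')s)\ge\Big(1+\frac{\epsilon'}{2+4S}\Big)h_t(s).$$
Thus $(1+\epsilon')U_0$ satisfies (2) with inverse-polynomial slack.

The function $h_t(s)$ is Lipschitz in $t$, and the integrand of (6) is Lipschitz in $(U,\omega)$, with polynomial constants. The point $s_t\le(1-t)^{-2}$ is found by bisection. The slack therefore absorbs the errors from polynomial grids in $t$ and $\omega$ and from the ellipsoid method [15]. We obtain a feasible point of (6) with loss at most $(1+2\epsilon')\Delta(a,b)$. Take $\epsilon'\le\epsilon/4$. ∎

### B. Optimality of the Factor of Two

**Theorem 3.** *Fix $a,b>0$ and $1\le c<2$. It is NP-hard to approximate (1) within $c$, even for finite impulse response plants with white output noise, $\mathcal X=I$, and a number of sensors depending only on $a,b,c$. For given $a/b$ and $c$, one sensor suffices when $a$ and $b$ are small enough.*

The proof rests on the following gap theorem. It says that it is hard to tell whether all the watermark energy can be placed at one prescribed signal level, or almost none of it can be placed near that level.

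**Theorem 4.** *For every $\eta\in(0,1)$ there is $\mu=\mu(\eta)\ge1$ such that the following problem is NP-hard for every fixed integer $r\ge1$. Given $g_1,\dots,g_\ell\in\mathbb R^d$ with rational $g_ig_i^T$ and $\frac\mu\ell\sum_ig_ig_i^T\le I$, distinguish between these cases.*

- *YES: there is a unit vector $z$ such that $(g_i^Tz)^2=1$ for $\ell/\mu$ indices and $g_i^Tz=0$ for all others.*
- *NO: for every $U\ge0$ of size $rd$, the matrices $M_i=(I_r\otimes g_i^T)U(I_r\otimes g_i)$ satisfy $\frac\mu\ell\sum_in_\eta(M_i)\le\eta(1+\operatorname{tr}U)$.*

The proof is in the appendix. In the NO case it follows that, for all $t\in[0,1]$,
$$\frac\mu\ell\sum_i\operatorname{tr}h_t(M_i)\le\frac{t(1-t)}2\operatorname{tr}U+2\sqrt\eta\,(1+\operatorname{tr}U).\tag{7}$$
Indeed, $\frac\mu\ell\sum_i\operatorname{tr}M_i\le\operatorname{tr}U$. For eigenvalues below $\eta$, use $f_t(s)\le(1+\eta)s$. For the others, use $h_t(s)\le\sqrt s$. By Cauchy–Schwarz they contribute at most $\sqrt{\eta(1+\operatorname{tr}U)\operatorname{tr}U}$.

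We now turn these vectors into a plant. An *ideal response* is a real, even, piecewise constant matrix function $G_0(\omega)$ with polynomially many pieces and polynomially bounded entries. For such a response we set $M_U=G_0UG_0^T$.

**Lemma 2.** *Given an ideal response and a fixed $\epsilon>0$, one can construct in polynomial time a finite impulse response plant with $\Phi=I$ and $\mathcal X=I$ such that, for all $U\ge0$ and $t\in[0,1]$,*
$$\int\big|\operatorname{tr}f_t(GUG^*)-\operatorname{tr}f_t(G_0UG_0^T)\big|\le\epsilon\operatorname{tr}U .$$

*Proof.* The Fourier coefficients of $G_0$ are real, and the $\tau$th is at most a polynomial divided by $|\tau|$. A Fejér mean $G$ of polynomial order therefore approximates $G_0$ in $L^2$ to any inverse-polynomial accuracy. The same holds after rounding its coefficients to rationals. By (3) and the Lidskii inequality, the integrand is at most
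$$2\|GUG^*-G_0UG_0^T\|_1\le2\|G-G_0\|(\|G\|+\|G_0\|)\operatorname{tr}U .$$
A delay makes $G$ causal without changing $GUG^*$.

Any sequence $H_0,\dots,H_{T-1}$ is realized by
$$x^{(\tau)}_{k+1}=x^{(\tau+1)}_k+H_\tau\phi_k+w^{(\tau)}_k\quad(0\le\tau<T),\qquad x^{(T)}=0,\qquad y_k=x_k^{(0)}+v_k .$$
With $Q=I/(2T)$ and $R=I/2$, the output noise is white with covariance $I$. Taking $X_{yy}=\lambda I$ and $X_{\phi\phi}=I-\lambda\sum H_\tau^TH_\tau$ for a small $\lambda>0$ gives $\mathcal X=I$. ∎

These plants have polynomial $\Gamma$. Our reductions have constant gaps, so a returned $U$ can be checked numerically. The bound on the optimal value in Assumption 1 is therefore needed only in the YES case.

**Lemma 3.** *Fix $\delta_0,s_0>0$ and $\eta\in(0,1)$, and let $r=\lceil2\mu(\eta)\delta_0/s_0\rceil$. For ideal responses with $r$ outputs, supported in $|\omega|\le\pi/2$, it is NP-hard to distinguish between these cases.*

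- *YES: some $U$ with $\operatorname{tr}U=\delta_0$ has $M_U\le s_0I$ and $\Psi_t(U)=\delta_0h_t(s_0)/s_0$ for all $t$.*
- *NO: $\Psi_t(U)\le\frac{t(1-t)}2\operatorname{tr}U+2\sqrt\eta\,(\delta_0/s_0+\operatorname{tr}U)$ for all $U\ge0$ and $t\in[0,1]$.*

*Proof.* Put $\sigma=\delta_0/(rs_0)$, so that $\sigma\mu\le1/2$. Choose $\ell$ disjoint symmetric bands of measure $\sigma\mu/\ell$, and let $G_0=\sigma^{-1/2}I_r\otimes g_i^T$ on band $i$.

In the YES case of Theorem 4, take $U=\sigma s_0I_r\otimes zz^T$. Then $M_U=s_0I_r$ on a set of measure $\sigma$, and $M_U=0$ elsewhere. In the NO case, apply (7) to $U/\sigma$ and multiply by $\sigma$. ∎

*Proof of Theorem 3.* We add one input with a narrow, high-gain band. It supplies almost the whole miss exponent at almost no loss. The remaining inputs then matter at an order $t$ close to $1$, where $\rho(t)$ is close to $2$.

Let $0<\epsilon\le1/10$. By Lemma 1, choose $t_0\in(1-\epsilon,1)$ and $s_0$ with $f_{t_0}(s_0)\ge2(1-\epsilon)s_0$. Set
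$$\delta_0=\frac{1+2\epsilon}{(1-\epsilon)^2}\,a,\qquad b'=\min\{b,\ \epsilon a(1-t_0)\}.$$
Choose $\eta$ and $\nu\le\min(1/2,\epsilon a)$ so small that each of
$$2\sqrt\eta\,(\delta_0/s_0+2a),\qquad \nu a,\qquad \tfrac\nu2\big|\log(\nu(1-t_0^2))\big|$$
is at most $b'/4$.

Take the response of Lemma 3. The extra input drives the first sensor on a symmetric band of measure $\nu$ in $|\omega|>\pi/2$, with squared gain $\Omega=e^{2(b-b')/\nu}\ge1$. The bands are disjoint, so a variance $u$ on this input adds exactly $\nu h_t(\Omega u)$ to $\Psi_t$, whatever its correlation with the other inputs. By (4),
$$\nu h_{t_0}(\Omega\nu)\ge t_0(b-b')-\frac{b'}4,\qquad \nu h_t(\Omega u)\le t(b-b')+\frac{b'}4\quad(u\le2a).$$
Realize the whole response by Lemma 2, with error at most $b'/4$ in $\Psi_t$ for $\operatorname{tr}U\le2a$.

In the YES case, use the covariance of Lemma 3 together with $u=\nu$. The loss is at most $\delta_0+\epsilon a\le2a$, and
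$$\Psi_{t_0}\ge(1-t_0)(1+2\epsilon)a+t_0(b-b')-\frac{b'}2\ge(1-t_0)a+t_0b .$$
Hence $\Delta(a,b)\le\delta_0+\epsilon a$.

In the NO case, every $U$ with $\operatorname{tr}U\le2(1-\epsilon)a$ satisfies, for all $t$,
$$\Psi_t\le(1-t)(1-\epsilon)a+t(b-b')+\frac{3b'}4\le(1-t)a+tb-\frac{b'}4 .$$
Hence $\Delta(a,b)\ge2(1-\epsilon)a$. The ratio of the two bounds tends to $2$ as $\epsilon\to0$.

The condition on $\eta$ is unchanged when $a$ and $b$ are scaled together. So $r=1$ once they are small enough. ∎

### C. The Golden-Ratio Threshold

We next fix a budget $\delta$, as in [1], and maximize a divergence. Define
$$F_t(U)=\int\operatorname{tr}f_t(M_U),\qquad F^{(1)}_t(U)=\operatorname{tr}f_t\big(\mathscr W_1^{-1/2}\mathscr U_1\mathscr W_1^{-1/2}\big).$$
By the proof of Theorem 1, $\frac t2F_t$ is the rate of the Rényi divergence $D_t(P_1\|P_0)$. Likewise $\frac t2F_t^{(1)}$ is that divergence for a single sample.

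**Theorem 5.** *Fix $t\in[0,1]$, and consider maximizing $F_t$ or $F_t^{(1)}$ subject to $\operatorname{tr}(U\mathcal X)\le\delta$ under Assumption 1.*

1. *For every fixed $\epsilon>0$, both problems can be approximated within $\rho(t)+\epsilon$ in polynomial time. For $t\le t_\star$ they are convex programs.*
2. *For $t_\star<t<1$, both are NP-hard to approximate within any constant below $\rho(t)$. For $F_t$ this holds with one sensor.*

*Proof.* For the first part, replace $f_t$ by $\hat f_t$, solve the convex program as in Theorem 2, and use $f_t\le\hat f_t\le\rho(t)f_t$.

For the hardness of $F_t$, apply Lemma 3 with $s_0=s_t$ and $\delta=\delta_0\le s_0/(2\mu)$, so that $r=1$. The optimum is at least $\rho(t)\delta$ in the YES case and at most $(1+O(\sqrt\eta))\delta$ in the NO case. The implied constant depends only on $t$. Take $\eta$ small and apply Lemma 2.

For $F_t^{(1)}$, use Theorem 4 with $r=1$. Realize $H_{i-1}=\mathbf e_ig_i^T$, $1\le i\le\ell$, as in Lemma 2, and take $\delta=s_t$. Then $\mathscr W_1=I$ and $\mathscr U_1=\operatorname{diag}(g_i^TUg_i)$. The YES case and (7) give the same two bounds multiplied by $\ell/\mu$. ∎

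The threshold also appears directly in the error exponents when the watermark must stay below a spectral mask. Fix $\kappa,\bar s>0$ and put $\chi(t)=(1-t)\kappa+t$. By Theorem 1, the largest $b$ for which $U$ meets $(\kappa b,b)$ is
$$b_\kappa(U)=\max_{0\le t\le1}\Psi_t(U)/\chi(t).$$
Consider
$$\max_{U\ge0}\ b_\kappa(U)\quad\text{subject to}\quad\operatorname{tr}(U\mathcal X)\le\delta,\quad M_U(\omega)\le\bar sI\ \text{ for all }\omega,\tag{8}$$
and define
$$\kappa_\star(s)=\left.\frac{h_t(s)-t\,\partial_th_t(s)}{h_t(s)+(1-t)\,\partial_th_t(s)}\right|_{t=t_\star}.$$

**Theorem 6.** *Under Assumption 1, if $\kappa\le\kappa_\star(\bar s)$, then (8) can be approximated within $1+\epsilon$ in polynomial time for every fixed $\epsilon>0$. If $\kappa>\kappa_\star(\bar s)$, this is NP-hard for some $\epsilon>0$, even with one sensor.*

*Proof.* For $s>0$, the function $t\mapsto h_t(s)$ is strictly concave and vanishes at $0$ and $1$. So the numerator and denominator of $\kappa_\star$ are positive. The derivative of $h_t(s)/\chi(t)$ has the sign of $\chi\,\partial_th_t-\chi'h_t$. This expression is strictly decreasing in $t$, and at $t_\star$ it has the sign of $\kappa-\kappa_\star(s)$.

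Moreover, $\kappa_\star$ is decreasing. To see this, note that
$$\partial_t\log f_t'(u)=\frac u{1+(1+t)u}+\frac{2tu}{1+(1-t^2)u}$$
increases with $u$. Its average over $[0,s]$ with weight $f_t'$ is $\partial_t\log f_t(s)$. Hence $\partial_th_t(s)/h_t(s)$ increases with $s$, and $\kappa_\star$ is a decreasing function of this ratio.

Suppose $\kappa\le\kappa_\star(\bar s)$. Then $h_t(s)/\chi(t)$ is nonincreasing on $[t_\star,1]$ for every $s\le\bar s$, so only orders $t\le t_\star$ matter. Each of them gives a convex program, and we discretize as in Theorem 2. The mask is imposed on the frequency grid and restored everywhere by shrinking $U$ slightly.

Suppose $\kappa>\kappa_\star(\bar s)$. Then $h_t(\bar s)/\chi(t)$ has a unique maximizer $t_1\in(t_\star,1)$. Call the maximum $b_0$. Choose $s_0\le\bar s$ with $\rho_1=f_{t_1}(s_0)/s_0>1$, and put $\psi(t)=t(1-t)/(2\chi(t))$. By uniqueness of $t_1$, as $\lambda\downarrow0$,
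$$b_1(\lambda):=\max_t\Big[\frac{h_t(\bar s)}{\chi(t)}+\lambda\psi(t)\Big]=b_0+\lambda\psi(t_1)+o(\lambda).$$
Fix $\lambda>0$ with $b_1(\lambda)<b_0+\lambda\rho_1\psi(t_1)$.

Apply Lemma 3 with $\delta_0=\lambda\nu$. Add an input on a separate band of measure $\nu$, with squared gain $\bar s/(\eta\delta_0)$, and set $\delta=(1+\eta)\delta_0$.

In the YES case, variance $\eta\delta_0$ on the new input gives a feasible $U$ with $b_\kappa(U)\ge\nu[b_0+\lambda\rho_1\psi(t_1)]$. In the NO case, the mask limits the contribution of the new band to $\nu h_t(\bar s)$. Hence $b_\kappa(U)\le\nu[b_1(\lambda)+O(\sqrt\eta)]$, uniformly in $\nu$. Choose $\eta$ small enough to keep a gap, and then $\nu\le1/2$ small enough that $r=1$.

Finally, apply Lemma 2. The Fejér kernel is a probability density, so smoothing does not increase $\sup_\omega\|G_0(\omega)U^{1/2}\|$. The YES covariance therefore still satisfies the mask, after a slight shrinking to cover rounding. In the NO case we use the mask on the new band and the error bound of Lemma 2 elsewhere. ∎

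### D. The Trace Relaxation

The KL criterion of [1] is
$$\tfrac12F_1^{(1)}(U)=\operatorname{tr}(\mathscr U_1\mathscr W_1^{-1})-\tfrac12\log\det(I+\mathscr U_1\mathscr W_1^{-1}).$$
Since $\hat f_1(s)=2s$, the algorithm of Theorem 5 is here exactly the trace relaxation. Theorem 4 does not give a matching bound, because it does not control the energy in very large eigenvalues. We use a different source of hardness.

For a Hermitian operator $0\le E\le I$ on $\mathbb C^d\otimes\mathbb C^d$, let $\operatorname{sep}(E)$ be the maximum of $\langle x\otimes y,E(x\otimes y)\rangle$ over unit vectors $x,y$. Under the Exponential Time Hypothesis (ETH), for each fixed $\eta>0$, no polynomial-time algorithm distinguishes $\operatorname{sep}(E)=1$ from $\operatorname{sep}(E)\le\eta$. This is due to Harrow and Montanaro [12]; see their Lemmas 6 and 7, applied to the 3-SAT protocol of [13].

**Theorem 7.** *Under ETH, no polynomial-time algorithm approximates the maximum of $F_1^{(1)}$ subject to $\operatorname{tr}(U\mathcal X)\le\delta$ within a constant below $2$.*

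*Proof.* Identify $\mathbb C^{d^2}$ with $\mathbb R^{2d^2}$. For a vector $z$, reshape $E^{1/2}z$ into a complex $d\times d$ matrix, and let $Z(z)$ be its real $2d\times2d$ form. This form has the same singular values, each repeated twice. Thus
$$\|Z(z)\|_F^2\le2\|z\|^2,\qquad\|Z(z)\|^2=\max_{x,y}|\langle x\otimes y,E^{1/2}z\rangle|^2\le\operatorname{sep}(E)\|z\|^2 .$$
Define $H_\tau$ by letting $H_\tau z$ be column $\tau+1$ of $Z(z)$, and realize this sequence as in Lemma 2. For $U=zz^T$ we get $\mathscr U_1=Z(z)Z(z)^T$. By linearity, every feasible $U$ has $\operatorname{tr}\mathscr U_1\le2\delta$ and $\|\mathscr U_1\|\le\delta\operatorname{sep}(E)$.

If $\operatorname{sep}(E)\le\delta^{-2}$, then (3) gives $F_1^{(1)}\le2\delta+2$. If $\operatorname{sep}(E)=1$, some unit product vector $z$ has $E^{1/2}z=z$, and $U=\delta zz^T$ gives $F_1^{(1)}=2f_1(\delta)$. The ratio tends to $2$ as $\delta\to\infty$. Rounding the entries changes both values by an arbitrarily small amount. ∎

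## V. Numerical Example

The following values are evaluated from the formulas above.

| $t$ | $\le t_\star$ | $0.8$ | $0.9$ | $0.99$ | $1$ |
|---|---|---|---|---|---|
| $\rho(t)$ | $1$ | $1.06$ | $1.18$ | $1.59$ | $2$ |

For weak watermarks, $\kappa_\star(\bar s)\to(3+\sqrt5)/2\approx2.62$ as $\bar s\to0$. Also $\kappa_\star(1)\approx1.37$ and $\kappa_\star(10)\approx0.49$.

The trace design has no constant-factor guarantee for problem (1). Take a diagonal ideal response with two inputs and two sensors, and $\mathcal X=I$. The first channel has squared gain $2/\nu$ on a band of measure $\nu$ and zero elsewhere. The second has gain $1$ at all frequencies.

The trace design uses only the first channel. By (2) and (4), it needs
$$\delta\ge\frac\nu2\big(e^{2b/\nu}-1\big),$$
which is unbounded as $\nu\to0$. The second channel meets $(a,b)$ at a loss independent of $\nu$. For $a=b=0.01$ and $\nu=0.001$, the trace design needs a loss above $2\times10^5$. A loss of $0.09$ on the second channel suffices, since $h_{1/2}(0.09)>0.011$. By Lemma 2, the ratio is also unbounded over finite impulse response plants.

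## VI. Conclusion

For i.i.d. Gaussian watermarks and prescribed positive error exponents, $2$ is the approximation threshold for the control loss unless $\mathrm P=\mathrm{NP}$. For Rényi criteria of order $t<1$ the threshold is $\rho(t)$, and the problem becomes hard when $t$ exceeds $(\sqrt5-1)/2$.

Our bound at $t=1$ assumes ETH and concerns the single-sample criterion. We have not proved NP-hardness there. Colored, time-varying and non-Gaussian watermarks are outside our model and may have different thresholds.

## Appendix: Proof of Theorem 4

For $q\in(0,1]$, call $\xi$ *$q$-biased* if its entries are independent, equal to $1$ and to $-1$ with probability $q/2$ each, and equal to $0$ otherwise. We write $\mathbb E_q$ for the corresponding expectation.

A $q$-biased sum of many small terms can have size about $1$ for one value of $q$. The next lemma shows that this cannot happen for many widely separated values. Its constants do not depend on the dimensions, which is why $\mu$ does not depend on $r$.

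**Lemma 4.** *Let $\eta\in(0,1)$, $J=\lceil74/\eta^3\rceil$, $q_j=J^{-2j}$ and $\theta=J^{-1/2}$. Let $Z_1,\dots,Z_L$ be real matrices of the same size with $\|Z_i\|_F\le\theta$. Put $\mathcal E=\sum_i\|Z_i\|_F^2$ and $Z=\sum_i\xi_iZ_i$. Then*
$$\frac1J\sum_{j=1}^J\frac1{q_j}\,\mathbb E_{q_j}\,n_\eta(ZZ^T)\le\eta\,\mathcal E .$$

*Proof.* Both $S=\sum Z_iZ_i^T$ and $S'=\sum Z_i^TZ_i$ have trace $\mathcal E$. Fix $j$ and write $q=q_j$. Let $P_{\rm lo},P_{\rm mid},P_{\rm hi}$ be the spectral projectors of $qS$ for the intervals $[0,1/J]$, $(1/J,J]$ and $(J,\infty)$. Define primed projectors from $qS'$ in the same way.

Put $\mathcal E_j=\operatorname{tr}(P_{\rm mid}S)+\operatorname{tr}(P'_{\rm mid}S')$. The middle ranges for $S$ and $S'$ are $(J^{2j-1},J^{2j+1}]$. They are disjoint as $j$ varies, so $\sum_j\mathcal E_j\le2\mathcal E$.

Split $Z$ into the sum of
$$Z^{\rm hi}=P_{\rm hi}Z+(I-P_{\rm hi})ZP'_{\rm hi},\qquad Z^{\rm mid}=P_{\rm mid}Z(I-P'_{\rm hi})+P_{\rm lo}ZP'_{\rm mid},\qquad Z^{\rm lo}=P_{\rm lo}ZP'_{\rm lo}.$$
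Counting large eigenvalues of $S$ and $S'$ gives $\operatorname{rank}Z^{\rm hi}\le2q\mathcal E/J$. The two terms of $Z^{\rm mid}$ are orthogonal, so $\mathbb E_q\|Z^{\rm mid}\|_F^2\le q\mathcal E_j$.

For the last part, let $Y_i=P_{\rm lo}Z_iP'_{\rm lo}$. Both $\sum Y_iY_i^T$ and $\sum Y_i^TY_i$ have norm at most $1/(qJ)$ and trace at most $\mathcal E$. Expanding the fourth moment gives
$$\mathbb E_q\operatorname{tr}\big[(Z^{\rm lo}(Z^{\rm lo})^T)^2\big]=q\sum_i\operatorname{tr}\big[(Y_iY_i^T)^2\big]+q^2\sum_{i\ne k}\Big(\|Y_i^TY_k\|_F^2+\|Y_iY_k^T\|_F^2+\operatorname{tr}\big[(Y_iY_k^T)^2\big]\Big).$$
The first sum is at most $\theta^2\mathcal E$. Next,
$$\sum_{i,k}\|Y_i^TY_k\|_F^2=\operatorname{tr}\Big[\Big(\sum_iY_iY_i^T\Big)^2\Big]\le\frac{\mathcal E}{qJ}.$$
The same bound holds for $\sum_{i,k}\|Y_iY_k^T\|_F^2$, and $\operatorname{tr}[(Y_iY_k^T)^2]\le\|Y_iY_k^T\|_F^2$. The fourth moment is therefore at most $4q\mathcal E/J$.

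By Weyl's inequalities, $n_\eta(ZZ^T)$ is at most the rank of $Z^{\rm hi}$ plus the numbers of singular values of $Z^{\rm mid}$ and $Z^{\rm lo}$ that are at least $\sqrt\eta/2$. Hence
$$\frac1q\,\mathbb E_q\,n_\eta(ZZ^T)\le\frac{2\mathcal E}J+\frac{4\mathcal E_j}\eta+\frac{64\mathcal E}{\eta^2J}.$$
The average over $j$ is at most $74\mathcal E/(\eta^2J)\le\eta\mathcal E$. ∎

We use Smooth Label Cover in the form of [10, Theorem 2.1], which is taken from [9]. An instance is a regular graph with vertex set $V$, together with a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each endpoint $v$. A labeling $\lambda:V\to[L]$ satisfies $e=(u,v)$ if $\pi_{eu}(\lambda(u))=\pi_{ev}(\lambda(v))$.

For all $\zeta_0,\gamma_0>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labeling satisfies less than a $\zeta_0$ fraction. Here $L,L'$ depend only on $\zeta_0,\gamma_0$, and the instances have the following properties.

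1. Every fiber of every $\pi_{ev}$ has at most $D$ elements, where $D$ depends only on $\zeta_0$.
2. For each $v$ and each pair $i\ne i'$, at most a $\gamma_0$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
3. A set containing a fraction $\nu$ of the vertices spans at least a fraction $\nu^2/2$ of the edges.

*Proof of Theorem 4.* Take $J,q_j,\theta$ from Lemma 4, and set, in this order,
$$\mu=\frac1J\sum_j\frac1{q_j},\qquad K=\frac{r\mu}\eta,\qquad\zeta_0=\frac1{4K^2}\Big(\frac{\theta^2}{4K}\Big)^2,\qquad\gamma_0=\frac1{4K^2}\Big(\frac{\theta^2}{16D^2K}\Big)^2 .$$

*Construction.* Let $\Pi$ be the orthogonal projector onto the subspace of vectors $z\in\mathbb R^{V\times[L]}$ with
$$\sum_{i\in\pi_{eu}^{-1}(k)}z_{u,i}=\sum_{i\in\pi_{ev}^{-1}(k)}z_{v,i}\qquad\text{for all }e=(u,v)\text{ and }k\in[L'].\tag{9}$$
Draw $v$ uniformly, draw $j$ with probability $1/(\mu Jq_j)$, and draw a $q_j$-biased $\xi\in\mathbb R^L$. Put
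$$g=\sqrt{|V|}\;\Pi(\mathbf e_v\otimes\xi).$$
The law of $(j,\xi)$ is rational and does not depend on the instance. So $g$ is uniform on a list, with repetitions, of length $\ell=O(|V|)$, computable in polynomial time. Since $\mathbb E_q\xi\xi^T=qI$, we have $\mu\,\mathbb E\,gg^T=\Pi\le I$.

*YES case.* If $\lambda$ satisfies every edge, the unit vector $z=|V|^{-1/2}\sum_v\mathbf e_v\otimes\mathbf e_{\lambda(v)}$ satisfies (9). Then $g^Tz=\xi_{\lambda(v)}\in\{0,\pm1\}$, and it is nonzero with probability $1/\mu$.

*NO case.* Factor $U=YY^T$ and define the $r$-row matrices
$$Z_{v,i}=\sqrt{|V|}\,\big(I_r\otimes(\mathbf e_v\otimes\mathbf e_i)^T\Pi\big)Y .$$
They satisfy (9) entrywise. For each sample,
$$(I_r\otimes g^T)U(I_r\otimes g)=ZZ^T,\qquad Z=\sum_i\xi_iZ_{v,i}.$$
The numbers $\mathcal E_v=\sum_i\|Z_{v,i}\|_F^2$ have average $\operatorname{tr}((I_r\otimes\Pi)U)\le\operatorname{tr}U$. The quantity we must bound is the average over $v$ of
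$$T_v=\frac1J\sum_j\frac1{q_j}\mathbb E_{q_j}n_\eta(ZZ^T).$$

Since $Z$ has $r$ rows, $T_v\le r\mu=\eta K$ always. So $T_v\le\eta\mathcal E_v$ if $\mathcal E_v>K$. By Lemma 4, the same holds if $\|Z_{v,i}\|_F\le\theta$ for all $i$. Let $V'$ be the set of remaining vertices. If $|V'|\le|V|/K$, the average of $T_v$ is at most $\eta\operatorname{tr}U+\eta$, as required.

Suppose instead that $|V'|>|V|/K$. We decode a labeling as in [10]. For $v\in V'$, define
$$\mathcal L_v=\{i:\|Z_{v,i}\|_F\ge\theta/2\},\qquad\mathcal L'_v=\{i:\|Z_{v,i}\|_F\ge\theta/(4D)\}.$$
Since $\mathcal E_v\le K$, these sets have at most $4K/\theta^2$ and $16D^2K/\theta^2$ elements.

Call an edge *good* if both endpoints lie in $V'$ and $\pi_{ev}$ is injective on $\mathcal L_v'$ at each endpoint $v$. By properties 2 and 3, the fraction of good edges is at least
$$\frac1{2K^2}-\gamma_0\Big(\frac{16D^2K}{\theta^2}\Big)^2=\frac1{4K^2}.$$

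Let $e=(u,v)$ be good. Choose $i$ with $\|Z_{u,i}\|_F>\theta$, and put $k=\pi_{eu}(i)$. All other labels in that fiber lie outside $\mathcal L'_u$. The left side of (9), written for the matrices, therefore has Frobenius norm at least $3\theta/4$.

On the right side, the labels outside $\mathcal L_v'$ contribute at most $\theta/4$ in total, and at most one label lies in $\mathcal L'_v$. Such a label must therefore exist and belong to $\mathcal L_v$. Hence some pair in $\mathcal L_u\times\mathcal L_v$ satisfies $e$.

Label each $v\in V'$ independently and uniformly from $\mathcal L_v$, and label the other vertices arbitrarily. Every good edge is satisfied with probability at least $(\theta^2/4K)^2$. The expected fraction of satisfied edges is at least $\zeta_0$, which contradicts the NO case. ∎
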